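# Embeddings that Preserve the Volumes of All Convex Hulls, and their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a set of $n$ points in Euclidean space, and let $f$ map $X$ into another Euclidean space. By the Sudakov–Fernique inequality, if $f$ increases no distance then it does not increase the mean width of the convex hull. We prove an analogue for volumes of every dimension. If $f$ increases the volume of no $k$-dimensional simplex with vertices in $X$, then it increases the $k$-th intrinsic volume of the convex hull by a factor of at most $C^k$. Here $f$ is arbitrary and $C$ is an absolute constant, and a factor exponential in $k$ is necessary. For random linear maps the loss is much smaller: a projection onto $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions preserves the $j$-th intrinsic volume of the hull of each of the $2^n$ subsets of $X$ to within $(1+\varepsilon)^j$, for all $j\le k$. This was previously known for $j=1$ and for subsets of size $j+1$. As applications we obtain a comparison theorem for small ball probabilities of Gaussian processes, and show that volume respecting embeddings also respect the hulls of arbitrarily large sets.

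## 1 Introduction

An embedding of a finite set is usually judged by what it does to small subsets. Johnson and Lindenstrauss [JL84] consider pairs, and show that $O(\varepsilon^{-2}\log n)$ dimensions suffice to keep all distances among $n$ Euclidean points to within $1+\varepsilon$. Feige [Fei00] proposed to consider also the volume $\mathrm{Vol}(T)$ of the simplex spanned by a set $T$ of $k+1$ points. Magen [Mag02] showed that a projection onto $O(\varepsilon^{-2}k\log n)$ dimensions keeps all these volumes to within $(1+\varepsilon)^k$. Magen and Zouzias [MZ08] reduced the dimension to $O(k/\varepsilon+\varepsilon^{-2}\log n)$.

These embeddings are meant to retain more of the geometry of a set than its metric. But their guarantees do not mention sets of more than $k+1$ points. How much of the geometry of a large set is determined by the volumes of its small simplices?

The standard measure of the $k$-dimensional size of a convex body is its $k$-th *intrinsic volume* $V_k$, the suitably normalized average volume of its $k$-dimensional shadows. For a finite set $S$ we write $V_k(S)$ for $V_k(\mathrm{conv}\,S)$. If $S$ lies in a $k$-dimensional flat, this is the ordinary volume of its hull. If $S$ spans $k+1$ dimensions, it is half the surface area. The quantity $V_1$ is a multiple of the mean width. The largest simplex in $S$ does not determine $V_k(S)$ even approximately: for $n$ orthonormal vectors, $V_1$ is of order $\sqrt{\log n}$ times the diameter.

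For $k=1$ the question has a classical answer. The inequality of Sudakov [Sud71] and Fernique [Fer75] says that a contraction of $S$ cannot increase $V_1(S)$; see [Ale85] for a geometric proof. For $k\ge2$ contractions do not have this property, since three collinear points can be contracted to a proper triangle. The comparison results we are aware of require a map that contracts the entire convex body [PP13, Mou23]. We know of no earlier bound in terms of simplices that is independent of $n$ and of the dimension, even for $k=2$.

*Our Result:* (i) Let $f$ be any map, not necessarily linear or contracting, with $\mathrm{Vol}(f(T))\le \mathrm{Vol}(T)$ for all $T\subseteq X$ of size $k+1$. Then
$$V_k(f(X))^{1/k}\le C\cdot V_k(X)^{1/k},$$
where $C$ is an absolute constant (Theorem 2). In the normalization of [Fei00], the volume distortion of an embedding on all subsets is therefore within a constant factor of its distortion on simplices. No constant below 2 works for all $k$.

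(ii) A random projection onto $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions preserves $V_j(S)^{1/j}$ to within $1+\varepsilon$ for all $S\subseteq X$ and $j\le k$ (Theorem 1). This is the dimension that [MZ08] use for simplices alone.

The link between simplices and hulls is the following standard identity. Let $e_k(B)$ be the sum of the $k\times k$ principal minors of a matrix $B$. For points $x_1,\dots,x_n$ and a set of indices $T$, write $x_T=(x_i)_{i\in T}$.

**Lemma 1.** *Let $B$ be the covariance matrix of a random vector that equals $x_i$ with probability $p_i$. Then*
$$e_k(B)=k!^2\sum_{|T|=k+1}\Big(\prod_{i\in T}p_i\Big)\mathrm{Vol}(x_T)^2 .$$

*Proof.* The principal minor of $B$ on a set $I$ of $k$ coordinates is the determinant of the second moment matrix of the vector $(1,x|_I)$. By Cauchy–Binet it equals $\sum_T(\prod_{i\in T}p_i)\det\big((1,x_i|_I)_{i\in T}\big)^2$. Summed over $I$, the squared determinants give $(k!\,\mathrm{Vol}(x_T))^2$. ∎

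When $p_i$ is proportional to $\exp(\langle g,x_i\rangle+\langle g',f(x_i)\rangle)$, the covariances of the points and of their images are the two diagonal blocks of the Hessian of one convex function of $(g,g')$. Our hypothesis becomes a pointwise inequality between these blocks. We construct a distribution for $g$ and another for $g'$ under which this inequality averages to $c^kV_k(f(X))^2\le C^kV_k(X)^2$. Expressing a volume through the Hessian of such a function is a known device; see for example [Kla06].

*Applications.* The Sudakov–Fernique inequality compares the expected oscillations of two Gaussian processes. Its hypothesis is too weak to compare their *small ball probabilities*, the probabilities that the oscillations are very small. In Section 5.1 we show that comparing the determinants of the increments is enough. One oscillation is then stochastically dominated by a constant times the other. In Section 5.2 we show that Feige's embeddings, in dimension $O(k+\log n)$, give the hull of every subset nearly the largest intrinsic volume that any contraction can give it.

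## 2 Preliminaries and Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Factors polynomial in $k$ are absorbed into $C^k$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for volume, and $\kappa_j$ for the volume of the $j$-dimensional unit ball. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^N$, and $\Gamma_m$ is an $m\times N$ matrix with independent standard Gaussian entries. For a polytope $K$ we set
$$h_K(g)=\max_{x\in K}\langle g,x\rangle,\qquad \mathrm{osc}_K(g)=h_K(g)+h_K(-g).$$

*Intrinsic volumes.* The facts below can be found in [Sch14] unless another source is given. Let $F$ be a face of $K$, possibly $K$ itself. Its normal cone $\mathcal N(F)$ lies in the subspace orthogonal to $F$, and its *external angle* $\gamma(F)$ is the standard Gaussian measure of $\mathcal N(F)$ in that subspace. The cells $\mathrm{relint}\,F+\mathcal N(F)$ partition $\mathbb R^N$. For a point $p+q$ of such a cell, $p$ is the nearest point of $K$. We have
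$$V_j(K)=\sum_{\dim F=j}\gamma(F)\,|F|. \tag{1}$$
The functional $V_j$ is continuous, homogeneous of degree $j$, and invariant under isometries, also between spaces of different dimensions. Orthogonal projections do not increase it.

It is convenient to set $a_j=a_j(K)=j!\,(2\pi)^{-j/2}V_j(K)$. The formulas of Kubota and Tsirelson [Tsi85] give, for $j\le m$,
$$\mathbb E\,V_j(\Gamma_mK)=\binom mj\frac{\kappa_m}{\kappa_{m-j}}\,a_j,\qquad\text{and in particular}\qquad \mathbb E\,|\Gamma_jK|=\kappa_ja_j. \tag{2}$$
The sequence $a_j$ is positive exactly for $j\le\dim K$, and it is log-concave [McM91]. So if $1\le k\le \dim K$ and $w=a_k/a_{k-1}$, then
$$a_{j+1}\le w\,a_j\quad(j\ge k-1),\qquad a_j\le w^{j-k}a_k\quad(j\ge0). \tag{3}$$

*Duality.* Let $\psi$ be a convex function on $\mathbb R^N$ with $0<\int e^{-\psi}<\infty$, and let $\psi^*$ be its Legendre transform. The functional Santaló inequality [AKM04] says that for some $v\in\mathbb R^N$,
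$$\int e^{-\psi(g)}dg\cdot\int e^{-\psi^*(x)+\langle v,x\rangle}dx\le(2\pi)^N. \tag{4}$$
The Bourgain–Milman inequality [BM87] for $L-L$, together with the Rogers–Shephard bound $|L-L|\le4^m|L|$, shows that every $m$-dimensional polytope $L\subset\mathbb R^m$ satisfies
$$|\{u:\mathrm{osc}_L(u)\le1\}|\ge\frac{c^m}{m!\,|L|}. \tag{5}$$

*Convex functions.* For a smooth convex function $\varphi$ and a closed set $U$ in its domain,
$$\int_U\det\nabla^2\varphi=|\nabla\varphi(U)|. \tag{6}$$
Call $\Lambda:\mathbb R^N\to\mathbb R$ *admissible for $K$* if it is smooth and convex, its Hessian is bounded, and its gradient always lies in $K$. Our example is $\Lambda(g)=\beta^{-1}\log\sum_i\exp\big(\beta(\langle g,x_i\rangle+b_i)\big)$ with $\beta>0$, which is admissible for $\mathrm{conv}\{x_i\}$. Its Hessian is $\beta$ times the covariance matrix of Lemma 1, with $p_i$ proportional to the $i$-th summand.

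We study $e_k(\nabla^2\Lambda)$ through a *random pullback* to dimension $m=k+1$. Let $\Gamma=\Gamma_m$, $L=\Gamma K$ and $\tilde\Lambda(u)=\Lambda(\Gamma^{\top}u)$, so that $\tilde\Lambda$ is admissible for $L$. Let $M(u)$ be the cofactor matrix of $\nabla^2\tilde\Lambda(u)$. It is positive semidefinite, and for a unit vector $\theta$ the number $\langle M\theta,\theta\rangle$ is the determinant of the Hessian restricted to $\theta^\perp$. By the Piola identity its rows are divergence free, so $\mathrm{div}(Mv)=\mathrm{tr}(M\,Dv)$ for a smooth vector field $v$. For fixed $u\neq0$,
$$\mathbb E\big[\langle M(u)u,u\rangle\ \big|\ \Gamma^\top u\big]=k!\,\|u\|^2\,e_k\big(\nabla^2\Lambda(\Gamma^\top u)\big). \tag{7}$$
Indeed, the restriction of $\Gamma^\top$ to $u^\perp$ is independent of $\Gamma^\top u$, and Cauchy–Binet gives $\mathbb E\det(\Gamma_kB\Gamma_k^\top)=k!\,e_k(B)$.

## 3 Preserving All Convex Hulls by a Random Projection

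We begin with linear maps, where the loss can be made as small as $(1+\varepsilon)^k$. There are too many subsets for a union bound, so we show that good behavior on the flats spanned by $k+1$ points implies good behavior on every hull. The first lemma recovers $V_k$ from a Hessian, and is used again in the general case. It is a special case of the Cauchy–Kubota formulas for convex functions [CLM25], and we include a short proof.

**Lemma 2.** *Let $\Lambda$ be admissible for $K$, let $k\ge1$ and let $\tau>0$. Then*
$$\tau^k\,\mathbb E\,e_k\big(\nabla^2\Lambda(\tau G)\big)\le a_k/k!.$$
*If $\Lambda-h_K$ is bounded, the left side tends to $a_k/k!$ as $\tau\to\infty$.*

*Proof.* Take the random pullback and write $\hat u=u/\|u\|$. The divergence of $M\hat u$ is $\mathrm{tr}(M(I-\hat u\hat u^\top))/\|u\|$. This is $k/\|u\|$ times the average of $\langle M\theta,\theta\rangle$ over unit vectors $\theta\perp u$. Apply the divergence theorem on the ball $B_\tau$ of radius $\tau$. The origin contributes nothing, as the field is bounded and $m\ge2$. Dividing by the area of the unit sphere, we get
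$$\tau^k\mathop{\rm Avg}_{\|u\|=\tau}\langle M\hat u,\hat u\rangle
=k\int_0^\tau r^{k-1}\mathop{\rm Avg}_{\omega\perp\theta}\langle M(r\omega)\theta,\theta\rangle\,dr
=\frac1{\kappa_k}\mathop{\rm Avg}_\theta\int_{\theta^\perp\cap B_\tau}\langle M\theta,\theta\rangle ,$$
where $(\omega,\theta)$ is a uniformly random orthonormal pair.

By (6), the last integral is the volume of the image of $\theta^\perp\cap B_\tau$ under the gradient of $\tilde\Lambda|_{\theta^\perp}$. This image lies in the projection of $L$ onto $\theta^\perp$, which is distributed as $\Gamma_kK$. Taking expectations and using (7) and (2) gives the inequality.

If $\Lambda-h_K$ is bounded and $p$ is interior to that projection, then $\tilde\Lambda-\langle p,\cdot\rangle$ attains its minimum on $\theta^\perp$. So the images exhaust the interior as $\tau$ grows, and monotone convergence gives the limit. ∎

**Corollary 1.** *Let $z_i=(y_i,x_i)$, $1\le i\le n$, be points in a product of two Euclidean spaces. If $\mathrm{Vol}(y_T)^2\ge\alpha\,\mathrm{Vol}(z_T)^2$ for all $T$ of size $k+1$, then $V_k(\{y_i\})\ge\alpha\,V_k(\{z_i\})$.*

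*Proof.* Let $\Lambda(g,g')=\log\sum_i\exp(\langle g,y_i\rangle+\langle g',x_i\rangle)$. By Lemma 1, $\alpha\,e_k(\nabla^2\Lambda)\le e_k(\nabla_g^2\Lambda)$ everywhere. Evaluate at $\tau$ times a standard Gaussian vector, multiply by $\tau^k$ and take expectations. By Lemma 2 for each fixed $g'$, the right side is at most $(2\pi)^{-k/2}V_k(\{y_i\})$. The left side tends to $\alpha(2\pi)^{-k/2}V_k(\{z_i\})$. ∎

The next lemma says that when we differentiate (1), the external angles may be treated as constants. It is a form of the Schläfli formula (compare [CMS84]). Alexander [Ale85] used such a formula to treat the case $k=1$.

**Lemma 3.** *Let $A_s$ be a smooth family of invertible linear maps with $A_0=I$. Then at $s=0$,*
$$\frac d{ds}V_j(A_sK)=\sum_{\dim F=j}\gamma(F)\,\frac d{ds}|A_sF|.$$

*Proof.* Let $\Pi_F$ be the projection onto the subspace orthogonal to $F$, and put
$$Q_F=\int_{\mathcal N(F)}(\Pi_F-qq^\top)\,e^{-\|q\|^2/2}dq .$$
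Let $q(x)$ be the difference between $x$ and its nearest point in $K$. This map is Lipschitz, and its derivative on the cell of $F$ is $\Pi_F$. The derivative of $q(x)e^{-\|q(x)\|^2/2}$ has integral zero over $\mathbb R^N$, which says that $\sum_F|F|\,Q_F=0$. Applying this to $rK$ and comparing powers of $r$ gives $\sum_{\dim F=j}|F|\,Q_F=0$.

The normal cone of $A_sF$ is $A_s^{-\top}\mathcal N(F)$. Let $D$ be the derivative of $A_s$ at $0$. The Jacobian of $A_s^{-\top}$ on $\mathcal N(F)$ has derivative $-\mathrm{tr}(D\Pi_F)$, and $-\|A_s^{-\top}q\|^2/2$ has derivative $\langle Dq,q\rangle$. So the external angle of $A_sF$ has derivative $-(2\pi)^{-(N-j)/2}\,\mathrm{tr}(DQ_F)$. Weighted by $|F|$, these derivatives sum to zero. ∎

Our plan is to deform the identity towards the random projection, controlling the change by Lemma 3. The derivative may become large near the end of the deformation, and we cross that last part in one step by Corollary 1.

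**Theorem 1.** *Let $0<\varepsilon<1$, let $X\subset\mathbb R^N$ have $n\ge2$ points, and let $t\ge C(k/\varepsilon+\varepsilon^{-2}\log n)$. With probability at least $1-1/n$, the map $f=\Gamma_t/\sqrt t$ satisfies*
$$(1+\varepsilon)^{-j}\,V_j(S)\le V_j(f(S))\le(1+\varepsilon)^j\,V_j(S)$$
*for all $S\subseteq X$ and all $1\le j\le k$.*

*Proof.* We assume $\varepsilon\le\frac12$ and prove the bounds with $e^{13\varepsilon}$ in place of $1+\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/20$ then gives the theorem.

Let $E$ be the $j$-dimensional subspace parallel to the affine hull of $j+1$ affinely independent points of $X$. Let $\lambda_1,\dots,\lambda_j$ be the squared singular values of $f|_E$. Each of the following fails with probability at most $2e^{-c\varepsilon^2tj}$.

1. $|\sum_i(\lambda_i-1)|\le\varepsilon j$.
2. $\sum_i\log\lambda_i\ge-\varepsilon j$.
3. At most $\varepsilon^2j$ of the $\lambda_i$ are smaller than $\frac14$.

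The first is the usual bound for a chi-square variable with $tj$ degrees of freedom.

The second is essentially the estimate of [MZ08]. The product $\prod_i\lambda_i$ is distributed as a product of independent variables $\chi^2_{t-i}/t$, $0\le i<j$. Let $\ell=\lceil\varepsilon t/16\rceil$, so that $j+2\ell\le\varepsilon t/4$. Since $\mathbb E(\chi_d^2)^{-\ell}\le(d-2\ell)^{-\ell}$, we have $\mathbb E\prod_i\lambda_i^{-\ell}\le(1-\varepsilon/4)^{-\ell j}\le e^{\varepsilon\ell j/2}$. Now use Markov's inequality.

For the third, consider $\big(\sum_i(\frac34-\sqrt{\lambda_i})_+^2\big)^{1/2}$. By Mirsky's inequality for singular values, it is a $t^{-1/2}$-Lipschitz function of the Gaussian entries. It vanishes with probability at least $\frac12$ because $t\ge Cj$ [DS01]. By Gaussian concentration it exceeds $\varepsilon\sqrt j/4$ with probability at most $e^{-\varepsilon^2tj/32}$.

There are at most $n^{2j}$ subspaces $E$ of dimension $j$. So with probability at least $1-1/n$ the three properties hold for all of them and all $j\le k$, and we assume that they do.

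Fix $S$ and $j$, and let $K=\mathrm{conv}\,S$. If $\dim K<j$, both intrinsic volumes vanish. Otherwise let $B_s=((1-s)I+sf^\top f)^{1/2}$, which is invertible for $0\le s<1$. A $j$-dimensional face $F$ of $K$ is parallel to one of the subspaces $E$, and
$$2\,\frac d{ds}\log|B_sF|=\sum_i\frac{\lambda_i-1}{1-s+s\lambda_i}. \tag{8}$$
Every term is nonincreasing in $s$, so (8) is at most $\sum_i(\lambda_i-1)\le\varepsilon j$.

For a lower bound, let $s\le1-\varepsilon$. A term with $\lambda_i<\frac14$ is at least $-1/\varepsilon$. A term with $\lambda_i\ge\frac14$ is at least
$$\frac{\lambda_i-1}{\lambda_i}\ge(\lambda_i-1)-8(\lambda_i-1-\log\lambda_i).$$
This inequality holds because the two sides agree to first order at $1$, and their second derivatives are $-2/\lambda_i^3\ge-8/\lambda_i^2$. By the three properties, (8) is at least $-\varepsilon j-16\varepsilon j-\varepsilon j=-18\varepsilon j$.

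By Lemma 3 applied to $B_sK$, the logarithmic derivative of $V_j(B_sK)$ is a weighted average of those of its faces. So it is at most $\varepsilon j/2$ for $s<1$, and at least $-9\varepsilon j$ for $s\le1-\varepsilon$. Since $B_1K$ is isometric to $f(K)$, we get $V_j(f(S))\le e^{\varepsilon j/2}V_j(S)$.

The polytope $B_{1-\varepsilon}K$ is isometric to the hull of $Z=\{(\sqrt{1-\varepsilon}\,f(x),\sqrt\varepsilon\,x):x\in S\}$, so $V_j(Z)\ge e^{-9\varepsilon j}V_j(S)$. Dropping the second component multiplies the squared volume of a nondegenerate $j$-simplex of $Z$ by
$$\prod_i\frac{(1-\varepsilon)\lambda_i}{1+(1-\varepsilon)(\lambda_i-1)}\ge\frac{(1-\varepsilon)^je^{-\varepsilon j}}{e^{\varepsilon j}}\ge e^{-4\varepsilon j}.$$
Corollary 1 gives $V_j(f(S))\ge V_j(\sqrt{1-\varepsilon}\,f(S))\ge e^{-13\varepsilon j}V_j(S)$. ∎

*Remark 1.* For fixed $\varepsilon$ and $k<n$, the dimension $O(k+\log n)$ is optimal. A $k$-simplex needs $k$ dimensions, and by a packing argument $n$ nearly equidistant points need $\Omega(\log n)$.

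## 4 The General Case

A general map may keep the volume of a simplex while changing its shape completely. The simplices met along an interpolation can then be much larger than those at either end, so we do not interpolate. We treat the two polytopes separately, and attach to each a distribution under which $e_k(\nabla^2\Lambda)$ can be compared with $V_k^2$.

We first estimate the probability that a Gaussian functional varies little on $K$. Relations of this kind are known in other forms, through metric entropy [KL93] and through negative moments [PPV19]. The random variable $J$ below is studied in [LMN+20].

**Lemma 4.** *Let $1\le k\le\dim K$ and $w=a_k/a_{k-1}$.*

1. *For every $\delta>0$, $\ \mathrm{Prob}(\mathrm{osc}_K(G)\le\delta)\le(e\delta)^k/a_k$.*
2. *There is a point $z\in K$ such that for every $r>0$, $\ \mathbb E\,e^{-r\,h_{K-z}(G)}\le2\sqrt{rw}\cdot k!/(r^ka_k)$.*

*Proof.* Fix $s>0$. Integrating over the cells of the faces gives
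$$W(s):=(2\pi)^{-N/2}\int e^{-\mathrm{dist}(x,sK)^2/2}dx=\sum_j\frac{s^ja_j}{j!}.$$
Draw $x$ with density proportional to this integrand. Write $x=sp+q$ with $p\in\mathrm{relint}\,F$ and $q\in\mathcal N(F)$, and let $J=\dim F$. Then $\mathrm{Prob}(J=j)=s^ja_j/(j!\,W(s))$. The gradient of the density is $-q$ times the density, so $\mathbb Eq=0$. Let $z=\mathbb Ep\in K$, and translate $K$ so that $z=0$.

Apply (4) to $\psi(g)=rh_K(g)+\|g\|^2/2$, whose Legendre transform is $\mathrm{dist}(x,rK)^2/2$. For every $v$, integration over the cells and Jensen's inequality give
$$(2\pi)^{-N/2}\int e^{-\psi^*(x)+\langle v,x\rangle}dx=W(s)\,\mathbb E\Big[(r/s)^Je^{\langle v,rp+q\rangle}\Big]\ge W(s)\,(r/s)^{\mathbb EJ}.$$
As $W(s)\ge s^ka_k/k!$, we obtain for all $r>0$
$$\mathbb E\,e^{-r\,h_{K-z}(G)}\le(s/r)^{\mathbb EJ}\,\frac{k!}{s^ka_k}. \tag{9}$$
For the first assertion take $r=s=k/\delta$, note that $h_{K-z}\le\mathrm{osc}_K$, and use Markov's inequality.

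For the second, $\mathbb EJ$ varies continuously from $0$ to $\dim K$ as $s$ goes from $0$ to $\infty$. Choose $s$ with $\mathbb EJ=k-\frac12$. If $sw\le\frac14$, then (3) gives $\mathrm{Prob}(J=k-1+i)\le4^{-i}$ for $i\ge1$, and so $\mathbb EJ\le k-1+\frac49$. Hence $sw>\frac14$, and (9) gives the assertion. ∎

**Lemma 5.** *There are absolute constants $c_1,C_1>0$ with the following property. If $k\ge1$ and $\delta>0$ satisfy $a_j\le\delta^{j-k}a_k$ for all $j\ge0$, then*
$$\mathrm{Prob}(\mathrm{osc}_K(G)\le C_1\delta)\ge(c_1\delta)^k/a_k.$$

*Proof.* By scaling, assume $\delta=1$. Let $L=\Gamma_{2k}K+[0,k^{-1/2}]^{2k}$. The volume of a convex body plus a cube expands in the volumes of the coordinate projections of the body. So by (2),
$$\mathbb E|L|=\sum_{j=0}^{2k}\binom{2k}jk^{-(2k-j)/2}\kappa_ja_j\le C^kk^{-k}a_k .$$
Here we used $\kappa_jk^{j/2}\le(2\pi)^{j/2}e^{k/2}$, which follows by integrating the Gaussian density over the ball of radius $\sqrt k$.

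Let $B=\{u\in\mathbb R^{2k}:\|u\|_1\le\sqrt k\}$, whose volume is $(4k)^k/(2k)!$. If $\mathrm{osc}_L(u)\le1$, then $u\in B$ and $\mathrm{osc}_K(\Gamma_{2k}^\top u)\le1$. By (5) and Jensen's inequality, there is an absolute $c_0>0$ with
$$\int_B\mathrm{Prob}\big(\mathrm{osc}_K(G)\le1/\|u\|\big)\,du\ge\frac{c^{2k}}{(2k)!\,\mathbb E|L|}\ge c_0^k\,\frac{|B|}{a_k}.$$
By the first part of Lemma 4, the region $\|u\|\le\eta$ contributes at most
$$\frac{e^k}{a_k}\int_{\|u\|\le\eta}\|u\|^{-k}du=\frac{2(e\eta)^k\kappa_{2k}}{a_k}\le2\Big(\frac{e\pi\eta}2\Big)^k\frac{|B|}{a_k}.$$
For a small absolute constant $\eta$ this is at most half of $c_0^k|B|/a_k$. On the rest of $B$ the integrand is at most $\mathrm{Prob}(\mathrm{osc}_K(G)\le1/\eta)$. This probability is therefore at least $c_0^k/(2a_k)$. ∎

We now construct the distribution for the original point set. It is supported on functionals that vary little on $K$, and it keeps the Hessian small on average.

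**Proposition 1.** *Let $1\le k\le\dim K$. There is a probability measure $\mu$ on $\{g:\mathrm{osc}_K(g)\le k/2\}$ such that every $\Lambda$ admissible for $K$ satisfies*
$$\int e_k(\nabla^2\Lambda)\,d\mu\le C^kV_k(K)^2.$$

*Proof.* Let $w=a_k/a_{k-1}$ and $\tau=k/(2C_1w)$. Let $\mu$ be the distribution of $\tau G$ conditioned on $\mathrm{osc}_K(G)\le C_1w$. By (3) and Lemma 5 this event has probability at least $(c_1w)^k/a_k$. The integrand is nonnegative, so Lemma 2 bounds the integral by
$$\frac{a_k}{\tau^kk!}\cdot\frac{a_k}{(c_1w)^k}=\Big(\frac{2C_1}{c_1}\Big)^k\frac{a_k^2}{k^kk!}\le C^kV_k(K)^2.\qquad∎$$

The distribution for the image set must keep the Hessian large, however the support function is perturbed by a bounded amount.

**Proposition 2.** *Let $1\le k\le\dim K$. There is a probability measure $\nu$ such that every $\Lambda$ admissible for $K$ with $h_K\le\Lambda\le h_K+k$ satisfies*
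$$\int e_k(\nabla^2\Lambda)\,d\nu\ge c^kV_k(K)^2.$$

*Proof.* We use the following statement about a single pullback, and prove it afterwards.

**Lemma 6.** *Let $m=k+1$ and $R>0$. Let $L\subset\mathbb R^m$ be a polytope containing $0$, such that $V=V_k(L)$ is positive and*
$$V_{k-1}(L)\le RV/m^2,\qquad V_{k+1}(L)\le16m^2V/R. \tag{10}$$
*Let $\tilde\Lambda$ be admissible for $L$ with $h_L\le\tilde\Lambda\le h_L+k$, and let $M$ be the cofactor matrix of its Hessian. Then*
$$\mathcal I:=\int_{\mathbb R^m}\langle Mu,u\rangle\,e^{-h_L(u)-\|u\|/R}\,du\ \ge\ c^kR^3V.$$

Let $z$ be the point from Lemma 4. Replacing $K$ by $K-z$ and $\Lambda$ by $\Lambda-\langle z,\cdot\rangle$, we may assume $z=0$. Let $w=a_k/a_{k-1}$, $m=k+1$ and $R=2km^2/w$. Define $\nu$ by
$$\int\varphi\,d\nu=\frac1Z\int_{\mathbb R^m}\mathbb E\Big[\varphi(\|u\|G)\,e^{-\|u\|h_K(G)}\Big]\,\|u\|^2e^{-\|u\|/R}\,du,$$
where $Z$ is the normalizing constant. This measure depends only on $K$ and $k$. By the second part of Lemma 4, and since $Rw=2km^2$,
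$$Z\le m\kappa_m\frac{k!}{a_k}\int_0^\infty2\sqrt{rw}\;r^2e^{-r/R}dr\le C^k\kappa_mR^3\,\frac{k!}{a_k}. \tag{11}$$

Take the random pullback, with $L=\Gamma_mK$. By (2) and (3),
$$\mathbb EV_k(L)=\frac{m\kappa_ma_k}2,\qquad \mathbb EV_{k-1}(L)=\frac k{\pi w}\,\mathbb EV_k(L),\qquad \mathbb EV_{k+1}(L)\le\frac{2w}m\,\mathbb EV_k(L).$$
Where the first condition of (10) fails, $V_k(L)<\frac w{2k}V_{k-1}(L)$. Where the second fails, $V_k(L)<\frac k{8w}V_{k+1}(L)$. So these two events carry at most a fraction $\frac1{2\pi}+\frac14<\frac12$ of $\mathbb EV_k(L)$. Applying Lemma 6 outside them gives $\mathbb E\,\mathcal I\ge c^kR^3\kappa_ma_k$.

On the other hand, $h_L(u)=h_K(\Gamma_m^\top u)$, and $\Gamma_m^\top u$ is distributed as $\|u\|G$. So (7) gives
$$\mathbb E\,\mathcal I=k!\,Z\int e_k(\nabla^2\Lambda)\,d\nu.$$
By (11), the last integral is at least $c^k(a_k/k!)^2$, as required. ∎

*Proof.* (Lemma 6) Let
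$$\Phi(u)=\tilde\Lambda(u)+\sqrt{1+\|u\|^2/R^2},\qquad \mathcal S=\int e^{-\Phi}\,\mathrm{tr}\,M .$$
Since $0\in L$, we have $e^{-\Phi}\le e^{-h_L-\|u\|/R}\le e^{-\|u\|/R}$. We bound $\mathcal S$ from below, and then pass from $\mathcal S$ to $\mathcal I$.

*Step 1: $\mathcal S\ge c^kRV$.* Let $\theta$ be a unit vector in whose direction $L$ has its minimal width $b$, and let $P$ be the projection of $L$ onto $\theta^\perp$. We claim that
$$|P|\ge V/m^2,\qquad b\le16m^4/R. \tag{12}$$
This is clear if $b=0$. Otherwise, by John's theorem $L$ contains a ball of radius $b/2m$. Its surface area is $2V$, so $|L|\ge\frac1m\cdot\frac b{2m}\cdot2V=bV/m^2$. Now (12) follows from $|L|\le b|P|$ and from (10).

Let $P'$ consist of the points of $P$ at distance at least $1/(4R)$ from its relative boundary. That boundary has area $2V_{k-1}(P)\le2V_{k-1}(L)\le2R|P|$, by (10) and (12). Hence $|P'|\ge|P|/2$.

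Fix a real $\tau$ with $|\tau|\le R/(16m^4)$, and let $\varphi(v)=\tilde\Lambda(v+\tau\theta)$ for $v\in\theta^\perp$. Since $|\tau|b\le1$ and $0\in L$,
$$h_P-1\le\varphi\le h_P+k+1.$$
For $p\in P'$ we have $\langle p,v\rangle\le h_P(v)-\|v\|/(4R)$, and therefore
$$\varphi(v)-\tfrac12\langle p,v\rangle\ge\tfrac12h_P(v)+\frac{\|v\|}{8R}-1.$$
As $h_P\ge0$, the left side attains its minimum at some $v$, where $\nabla\varphi(v)=p/2$. The minimum is at most $\varphi(0)\le k+1$, so $h_P(v)+\|v\|/(4R)\le2k+4$. It follows that $\Phi(v+\tau\theta)\le11k+23$.

Thus $\nabla\varphi$ maps the set $\{v:\Phi(v+\tau\theta)\le11k+23\}$ onto a set containing $\frac12P'$. Also $\det\nabla^2\varphi=\langle M\theta,\theta\rangle\le\mathrm{tr}\,M$. By (6), the integral of $e^{-\Phi}\,\mathrm{tr}\,M$ over the hyperplane $\tau\theta+\theta^\perp$ is at least $e^{-11k-23}\,2^{-k-1}|P|$. Integrating over $\tau$ and using (12) completes the step.

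*Step 2: $\mathcal I\ge c^kR^2\mathcal S$.* The vector fields $e^{-\Phi}Mu$ and $e^{-\Phi}M\nabla\Phi$ decay exponentially, so their divergences integrate to zero. This gives
$$\mathcal S=\int e^{-\Phi}\langle Mu,\nabla\Phi\rangle,\qquad \int e^{-\Phi}\langle M\nabla\Phi,\nabla\Phi\rangle=\int e^{-\Phi}\,\mathrm{tr}(M\nabla^2\Phi).$$
We have $\nabla^2\Phi\preceq\nabla^2\tilde\Lambda+I/R^2$ and $\mathrm{tr}(M\nabla^2\tilde\Lambda)=m\det\nabla^2\tilde\Lambda$. By (6), (10) and Step 1, the last integral is at most
$$m\,V_{k+1}(L)+\mathcal S/R^2\le C^k\mathcal S/R^2 .$$
Since $M$ is positive semidefinite, the Cauchy–Schwarz inequality applied to the first identity yields $\mathcal S^2\le\mathcal I\cdot C^k\mathcal S/R^2$. This proves the step, and with it the lemma. ∎

### 4.1 The Main Theorem

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, let $x_1,\dots,x_n\in\mathbb R^N$ and let $y_1,\dots,y_n\in\mathbb R^{N'}$. If $\mathrm{Vol}(y_T)\le\mathrm{Vol}(x_T)$ for every set $T$ of $k+1$ indices, then*
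$$V_k(\{y_1,\dots,y_n\})\le C^k\,V_k(\{x_1,\dots,x_n\}).$$

*Proof.* Let $K$ and $K'$ be the hulls of the $x_i$ and of the $y_i$. We may assume $\dim K'\ge k$, and the hypothesis then gives $\dim K\ge k$. Let $\beta=2\log n$ and
$$\Lambda(g,g')=\frac1\beta\log\sum_{i=1}^n\exp\Big(\beta\langle g,x_i\rangle+\beta\langle g',y_i\rangle\Big).$$
The Hessians $\nabla^2_g\Lambda$ and $\nabla^2_{g'}\Lambda$ are $\beta$ times the covariance matrices of $x_i$ and of $y_i$ under the same distribution of the index $i$. By Lemma 1, at every point
$$e_k(\nabla^2_{g'}\Lambda)\le e_k(\nabla^2_g\Lambda). \tag{13}$$

Take $\mu$ from Proposition 1 for $K$, and $\nu$ from Proposition 2 for $K'$. For every $g'$ the function $\Lambda(\cdot,g')$ is admissible for $K$. For every $g$ in the support of $\mu$, the function $\Lambda(g,\cdot)-\min_i\langle g,x_i\rangle$ is admissible for $K'$. It lies between $h_{K'}$ and
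$$h_{K'}+\mathrm{osc}_K(g)+\frac{\log n}\beta\le h_{K'}+k.$$
Integrating (13) with respect to $\mu\times\nu$, we conclude that
$$c^kV_k(K')^2\le\iint e_k(\nabla^2_{g'}\Lambda)\,d\nu\,d\mu\le\iint e_k(\nabla^2_g\Lambda)\,d\mu\,d\nu\le C^kV_k(K)^2.\qquad∎$$

*Remark 2.* An exponential factor is necessary, even when both sets lie in $\mathbb R^k$ and corresponding simplices have equal volumes. Take a prism over a $(k-1)$-simplex, and match the two ends of its $i$-th vertical edge with the vertices $\pm e_i$ of the cross-polytope.

A set of $k+1$ vertices that contains two of these pairs is degenerate in both polytopes. Any other such set contains one pair and one point from each remaining pair. It spans a $1/k$ fraction of the prism and a $2^{1-k}$ fraction of the cross-polytope. After scaling, all corresponding simplices have the same volume, while the volumes of the hulls differ by a factor of $2^{k-1}/k$.

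So $C\ge2$ in Theorem 2, and Theorem 1 does not follow merely from the preservation of simplex volumes. We have not determined the best value of $C$. The two polytopes are root polytopes, in the sense of [KT22], of two orientations of the graph $K_{2,k}$.

## 5 Applications

### 5.1 Small Ball Probabilities of Gaussian Processes

For a centered Gaussian process $\xi=(\xi_i)$, let $\mathrm{osc}\,\xi=\sup_{i,j}(\xi_i-\xi_j)$. The small ball problem is to estimate $\mathrm{Prob}(\mathrm{osc}\,\xi\le\delta)$ for small $\delta$; see [LS01] for a survey. Anderson's inequality [And55] compares these probabilities for two processes whose covariances differ by a positive semidefinite matrix.

The weaker assumption that one process has smaller increments than the other does not suffice. Let $g_1,g_2$ be independent standard Gaussians, and for $s\in\{0,\frac12,1\}$ let $\xi_s=sg_1$ and $\eta_s=g_1\cos s+g_2\sin s$. Then $\eta$ has smaller increments, yet its small ball probability is of order $\delta^2$, against $\delta$ for $\xi$.

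The following condition lies between these two assumptions. Its determinants are those of Berman's theory of local nondeterminism [Ber73]. The theorem shows that they determine the whole distribution of the oscillation, up to a constant change of scale.

**Theorem 3.** *Let $\xi$ and $\eta$ be centered Gaussian processes on the same finite or countable index set. Suppose that for all $k\ge1$ and all indices $i_0,\dots,i_k$,*
$$\det\mathrm{Cov}(\eta_{i_1}-\eta_{i_0},\dots,\eta_{i_k}-\eta_{i_0})\le\det\mathrm{Cov}(\xi_{i_1}-\xi_{i_0},\dots,\xi_{i_k}-\xi_{i_0}).$$
*Then for an absolute constant $C$ and every $\delta>0$,*
$$\mathrm{Prob}(\mathrm{osc}\,\eta\le C\delta)\ge\mathrm{Prob}(\mathrm{osc}\,\xi\le\delta).$$

*Proof.* Both probabilities are decreasing limits over finite index sets, so we assume that the index set is finite. Represent the processes as $\xi_i=\langle G,x_i\rangle$ and $\eta_i=\langle G,y_i\rangle$, and let $K,K'$ be the hulls of the $x_i$ and of the $y_i$. The two determinants are $(k!\,\mathrm{Vol}(y_T))^2$ and $(k!\,\mathrm{Vol}(x_T))^2$. So $a_k(K')\le C_0^ka_k(K)$ for all $k$, where $C_0$ is the constant of Theorem 2. Let $A=eC_0/c_1$, and choose $k\ge0$ to maximize $a_k(K')/(A\delta)^k$.

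*Case 1: $k\ge1$.* Lemma 5 applies to $K'$ with $A\delta$ in place of $\delta$. Together with Lemma 4 it gives
$$\mathrm{Prob}(\mathrm{osc}\,\eta\le C_1A\delta)\ge\frac{(c_1A\delta)^k}{a_k(K')}\ge\frac{(e\delta)^k}{a_k(K)}\ge\mathrm{Prob}(\mathrm{osc}\,\xi\le\delta).$$

*Case 2: $k=0$.* Then $\mathbb E\,\mathrm{osc}\,\eta=2a_1(K')\le2A\delta$. Let $\sigma$ be the diameter of $K'$, which we may assume positive. Since $\sigma\sqrt{2/\pi}\le\mathbb E\,\mathrm{osc}\,\eta$, we have $\delta/\sigma\ge1/(3A)$. There is an absolute constant $A'$ such that a standard Gaussian $g$ satisfies $\mathrm{Prob}(|g|>r)\ge e^{-(A'r)^2/2}$ for all $r\ge1/(3A)$. The function $\mathrm{osc}_{K'}$ is $\sigma$-Lipschitz, and the diameter of $K$ is at least $\sigma$. By Gaussian concentration,
$$\mathrm{Prob}\big(\mathrm{osc}\,\eta>(2A+A')\delta\big)\le e^{-(A'\delta/\sigma)^2/2}\le\mathrm{Prob}(\sigma|g|>\delta)\le\mathrm{Prob}(\mathrm{osc}\,\xi>\delta).\qquad∎$$

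### 5.2 Volume Respecting Embeddings

Feige [Fei00] defines the volume of $k+1$ points of a metric space as the largest volume of their image under a contraction into Euclidean space. Krauthgamer, Lee, Mendel and Naor [KLMN05] proved that for every $n$-point metric space and every $1\le k<n$, a single contraction attains the volumes of all $(k+1)$-point sets to within a factor of $(C\log n)^k$. The definition extends to a set of any size if we maximize $V_k$ instead. The competing contractions are unrelated to the embedding, so here we need Theorem 2 for nonlinear maps.

**Theorem 4.** *For every $n$-point metric space $X$ and every $1\le k<n$, there is a contraction $\phi:X\to\mathbb R^t$ with $t=O(k+\log n)$ and the following property. For every $S\subseteq X$ and every contraction $\psi$ of $S$ into a Euclidean space,*
$$V_k(\psi(S))^{1/k}\le O(\log n)\cdot V_k(\phi(S))^{1/k}.$$

*Proof.* Let $\phi_0$ be the contraction of [KLMN05]. For every $T\subseteq S$ of size $k+1$ we have $\mathrm{Vol}(\psi(T))\le(C\log n)^k\,\mathrm{Vol}(\phi_0(T))$. Theorem 2, applied to $\psi$ and a dilate of $\phi_0$, gives the required inequality for $\phi_0$. Now let $f$ be the map of Theorem 1 for $\phi_0(X)$ with $\varepsilon=\frac12$, and let $\phi=\frac23f\circ\phi_0$. The case $j=1$, applied to pairs, shows that $\phi$ is a contraction. The case $j=k$ shows that $V_k(\phi(S))^{1/k}\ge\frac49V_k(\phi_0(S))^{1/k}$ for every $S$. ∎
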